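# On the Variational Refinement and the Undecidability of Robust Existence of Generalized Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a game with a shared convex constraint, every variational equilibrium (VE) is a generalized Nash equilibrium (GNE). Kulkarni and Shanbhag asked when the existence of a GNE implies that of a VE, and proposed the Brouwer degree as the governing criterion. We first show that the implication holds for all convex games on a closed convex set with nonempty interior exactly when that set is bounded or a Cartesian product. Our main result is that no algorithm decides whether the existence of a GNE survives all small, possibly nonlinear, perturbations of the marginal costs. This holds for two-player zero-sum games with biaffine costs and linear shared constraints, where the same question for the VE is settled by linear programming. It also holds for eleven-player games with piecewise polynomial costs on one fixed half-space. For the zero-sum games on polytopes, it is undecidable whether arbitrarily small perturbations can remove every GNE that is not a VE. The undecidability results hold in every $C^k$ topology on marginal costs, $0\le k\le\infty$. They are proved by encoding the extension problem for maps into the two-sphere.

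## 1 Introduction

We study games of $N\ge2$ players whose strategies must jointly lie in one convex set [16]. Player $i$ chooses $x_i\in\mathbb R^{m_i}$ and has cost $\varphi_i$. The profile $x=(x_i,x^{-i})$ is restricted to $\mathbb C\subseteq\mathbb R^m$, where $m=\sum_i m_i$. Thus player $i$ faces the problem

$$\text{minimize }\ \varphi_i(x_i;x^{-i})\quad\text{subject to}\quad x_i\in K_i(x^{-i}):=\{x_i'\mid (x_i',x^{-i})\in\mathbb C\}.$$

Put $K(x)=\prod_iK_i(x^{-i})$, and call $F=(\nabla_{x_1}\varphi_1,\dots,\nabla_{x_N}\varphi_N)$ the *mapping* of the game.

**Definition 1.1 (GNE and VE)** *Let $\Gamma:\mathbb C\to\mathbb R^m$ be continuous. A point $x\in\mathbb C$ is a GNE of $\Gamma$ if $\Gamma(x)^T(x'-x)\ge0$ for all $x'\in K(x)$. It is a VE of $\Gamma$ if this holds for all $x'\in\mathbb C$. The GNEs and VEs of a game are those of its mapping.*

With convex costs, the GNEs are the profiles at which every player solves his problem. Every VE is a GNE [4].

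Kulkarni and Shanbhag [10] call the VE a *refinement* for a game that either has a VE or has no GNE, and denote the class of such games by $\mathcal S$. They prove that the natural maps of the two equilibrium problems have equal Brouwer degree. A GNE whose existence is certified by this degree is therefore accompanied by a VE. They ask for a criterion in terms of $F$ and $\mathbb C$ that determines $\mathcal S$, and put the degree forward as a candidate.

This leads to two questions. The **first** is which sets $\mathbb C$ place every game in $\mathcal S$. The **second** is how much the degree misses. A nonzero degree gives existence that persists under perturbation, and for isolated components of fixed points the converse is true [12]. One might thus hope that a GNE without a VE is always an accident, or at least that some finer invariant recognizes the cases in which it is not.

**Definition 1.2 (Robust existence)** *Fix $k\in\{0,1,\dots,\infty\}$. Games on the same set $\mathbb C$ converge if their mappings converge uniformly on $\mathbb C$, together with all derivatives of order at most $k$. Existence of a GNE (or VE) is robust for a game that is not a limit of games without a GNE (or VE). As a further variant for $k=0$, arbitrary continuous mappings may take the place of the approximating games.*

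Our results hold for each of these notions. The next example shows why the degree does not suffice.

**Example 1. A robust GNE due to the Hopf map:** Five players choose scalars $y_0,\dots,y_4$ with $\sum_jy_j\le0$, and player $j$ has cost $-2(j+1)y_j$. A sixth player chooses $z\in\mathbb R^3$ at cost $z^TH(y)$, where

$$H(y)=\big(2y_1y_3+2y_2y_4,\ \ 2y_2y_3-2y_1y_4,\ \ y_1^2+y_2^2-y_3^2-y_4^2\big).$$

Let $\Gamma$ be continuous and uniformly within $1/2$ of $F$. It has no VE, since a transfer from $y_0$ to $y_1$ is always a direction of descent. The first five players always want more, so any profile with $\sum_jy_j=0$, $z=0$ and $\Gamma_z=0$ is a GNE. Such a profile exists. Otherwise $H:S^3\to S^2$ would be homotopic to a map that extends over the unit ball, and the Hopf map is not. □

Near a binding shared constraint, the GNE conditions typically have more unknowns than equations [3], [10]. This is what lets higher homotopy enter. We show that it enters even when all the data are linear, and that it rules out every effective criterion. Our contributions are the following.

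1. All games on $\mathbb C$ belong to $\mathcal S$ if and only if $\mathbb C$ is bounded or a Cartesian product. On a polyhedron, all games with monotone affine $F$ belong to $\mathcal S$ if and only if the recession cone is a product (Theorem 3).
2. For two-player zero-sum games with biaffine costs and linear shared constraints, robust existence of a GNE is undecidable. So is membership in the closure of $\mathcal S$. On polytopes, it is undecidable whether small perturbations can make every GNE variational (Theorem 6 and Corollary 7).
3. Robust existence of a GNE remains undecidable when $\mathbb C$ is a fixed half-space in $\mathbb R^{14}$ and the costs are piecewise polynomial. The degree of [10] is then well defined around the set of GNEs, and is zero (Theorem 9).

The corresponding theory for finite games is largely positive. A component of Nash equilibria of index zero can survive payoff perturbations [9]. However, Govindan and Wilson [8] show that the index characterizes robustness taken uniformly over all games obtained by duplicating strategies; see [7, 13, 14] for further results. For continuous games, Lotidis et al. [11] argue that uniform closeness of payoffs is too coarse a notion, and study equilibria that stay exactly in place under perturbation.

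Our source of undecidability is the theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [1]. The closest earlier work is by Franek and Krčál [6]. They deduce from [1] that robust solvability of piecewise linear equations on a simplicial complex is undecidable, and we borrow their passage from extension problems to perturbed equations. What is new here is that a game with a convex feasible set and a monotone affine mapping can hold the whole complex in its GNE conditions. Moreover, the perturbations we need are changes of costs that make $F$ move little in every $C^k$ norm.

Section 2 treats the first question. Section 3 constructs the zero-sum games, and Section 4 treats a single shared constraint. Section 5 concludes. Two auxiliary proofs are given in the Appendix.

### 1.1 Background

**Assumption 1** *The set $\mathbb C$ is closed and convex with nonempty interior. Each $\varphi_i$ is $C^2$ on a neighbourhood of $\mathbb C$ and convex in $x_i$ on each set $K_i(x^{-i})$.*

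The norm $\|\cdot\|$ is Euclidean. For a nonnegative vector $y$, the sum of its entries is written $|y|$. We say that $\Gamma$ is *near* $F$ if $\Gamma$ is continuous and $\|\Gamma-F\|\le1/2$ throughout the constraint set. Algorithms receive rational data.

An *instance* consists of a finite simplicial complex of dimension four, a subcomplex, and a simplicial map from the subcomplex to a fixed triangulation of $S^2$. It is *extendable* if the map extends continuously to the whole complex.

**Theorem 1 ([1, Theorem 1.1(a)])** *No algorithm decides whether an instance is extendable.*

We also use Tarski's theorem that first-order statements about the real field are decidable [17]. In particular, exact membership in $\mathcal S$ is decidable for semialgebraic data. So is robustness against polynomial perturbations of a given degree. Our undecidability results concern perturbations of unrestricted shape.

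For comparison, we record the essentially standard answer for the VE. The proof is in Appendix A.1.

**Proposition 2** *Let $F$ be continuous and monotone on $\mathbb R^m$. Existence of a VE is robust if and only if the set of VEs is nonempty and bounded. For a two-player zero-sum game with biaffine cost on a polyhedron, this can be checked by linear programming.*

## 2 Refinement on a Given Constraint Set

In this section, a *product* means a Cartesian product of subsets of the spaces $\mathbb R^{m_i}$. Let $\mathbb C_\infty$ be the recession cone of $\mathbb C$. For a vector $d$, let $d^{(i)}$ be the vector obtained by setting all blocks except the $i$th to zero.

**Theorem 3** *Let $\mathbb C$ satisfy Assumption 1.*

*(a) Every game on $\mathbb C$ belongs to $\mathcal S$ if and only if $\mathbb C$ is bounded or a product. Otherwise there is a game outside $\mathcal S$ whose players all have the same smooth convex cost.*

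*(b) Let $\mathbb C$ be a polyhedron. Every game on $\mathbb C$ with monotone affine mapping belongs to $\mathcal S$ if and only if $\mathbb C_\infty$ is a product.*

**Proof :** (a) On a bounded set a VE exists [5]. On a product, GNEs and VEs coincide. Suppose that $\mathbb C$ is neither.

Call $n$ *regular* if it is the only unit outer normal at some boundary point $\bar x$. The set $\mathbb C$ is the intersection of the corresponding half-spaces [15, Theorem 18.8]. Hence some regular normal has at least two nonzero blocks, and

$$\mathbb C_\infty=\{d\mid n^Td\le0\text{ for all regular }n\}.$$

Given such $n$ and $\bar x$ and a player $i$, put $\ell(x)=-(n^{(i)})^T(x-\bar x)$. Any game with $F(\bar x)=\nabla\ell$ has $\bar x$ as a GNE. Indeed, the feasible deviations $x'$ of player $i$ satisfy $\ell(x')=-n^T(x'-\bar x)\ge0$, and the other players have zero gradient. Also, the VEs of a game with a common convex cost are the minimizers of that cost over $\mathbb C$.

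*Case 1: $\mathbb C_\infty$ is not a product.* There are $d\in\mathbb C_\infty$ and $i$ with $d^{(i)}\notin\mathbb C_\infty$. So $(n^{(i)})^Td>0$ for some regular $n$. The common cost $\ell$ is then unbounded below on $\mathbb C$, and the game has a GNE but no VE.

*Case 2: $\mathbb C_\infty$ is a product.* Choose a nonzero $d\in\mathbb C_\infty$ supported on one block $j$. Choose a regular $n$ with at least two nonzero blocks, and $i\ne j$ with $n^{(i)}\neq0$. Then $\ell$ is constant along $d$. Since $n^{(i)}$ is not a normal at $\bar x$, there are $w\in\mathbb C$ and $c>0$ with $\ell(w)=-3c$.

Let $\theta$ be smooth and convex, with $\theta=0$ on $(-\infty,0]$ and $\theta'=1$ on $[c/2,\infty)$. Set

$$E(x)=-2c+c\,e^{-d^T(x-\bar x)},\qquad \Phi=E+\theta(\ell-E).$$

The function $(a,b)\mapsto b+\theta(a-b)$ is convex and nondecreasing in both arguments, so $\Phi$ is convex. Near $\bar x$, the function $\Phi$ differs from $\ell$ by a constant, so $\bar x$ is a GNE for the common cost $\Phi$. Now $\Phi\ge E>-2c$ everywhere, while $\Phi(w+td)=E(w+td)\to-2c$ as $t\to\infty$. The infimum is not attained, and there is no VE.

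(b) Case 1 proves necessity. For sufficiency, write $\mathbb C=\{x\mid Dx\ge b\}$ and let $\bar x$ be a GNE. If $d\in\mathbb C_\infty$, then each $\bar x+d^{(i)}$ is a feasible unilateral deviation, so $F(\bar x)^Td\ge0$. By Farkas' lemma, $F(\bar x)=D^T\lambda$ for some $\lambda\ge0$. The VE conditions

$$F(x)=D^T\lambda,\qquad 0\le\lambda\perp Dx-b\ge0$$

thus form a feasible monotone mixed linear complementarity problem. Such a problem is solvable: split $x$ into positive and negative parts and apply [2, Theorem 3.1.2]. ■

On any other constraint set, membership in $\mathcal S$ depends on the costs. We turn to this dependence next.

## 3 Zero-sum Games with Shared Linear Constraints

### 3.1 A linear form of the extension problem

Let $B=\{z\in\mathbb R^3\mid\|z\|_1\le1\}$ be the octahedron. We identify a simplicial complex $X$ on a vertex set $V$ with

$$\{y\in\mathbb R^V\mid y\ge0,\ |y|=1,\ \operatorname{supp}y\text{ is a simplex of }X\}.$$

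The following lemma is proved in Appendix A.2.

**Lemma 4** *From an instance one can compute a four-dimensional complex $X$ on a vertex set $V$, a subcomplex $A$, and a rational linear map $s:\mathbb R^V\to\mathbb R^3$ with $s(X)\subseteq B$ and $s(A)\subseteq\partial B$. The complex has an isolated vertex $v_0$ with $s(v_0)=0$, and the following hold.*

1. *If the instance is extendable, there is a continuous $G:X\to\partial B$ with $G(y)^Ts(y)\ge0$ for all $y\in X$.*
2. *Suppose $e:X\to\mathbb R^3\setminus\{0\}$ is continuous, and $e(y)$ is not a negative multiple of $s(y)$ for any $y\in A$. Then the instance is extendable.*

### 3.2 The game and its equilibria

Let $\nu\ge2$ be the number of vertices and put $\kappa=1/(2\nu)$. Player 1 chooses $y\in\mathbb R^V$ and $p=(p^+,p^-)\in\mathbb R^3\times\mathbb R^3$. Player 2 chooses $z\in\mathbb R^3$ and a number $r_\sigma$ for each simplex $\sigma$ of $X$, vertices included. The polyhedron $\mathbb C$ is given by

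$$y\ge0,\qquad |y|\ge1,\qquad p\ge0,\qquad \|z\|_\infty\le2,\tag{1}$$

$$|y|\ \le\ r_\sigma\ \le\ |y|+\sum_{v\notin\sigma}y_v+\kappa|p|\qquad\text{for every simplex }\sigma.\tag{2}$$

The polytope $\mathbb C^c$ is obtained by adding the bounds $y_v\le1$, $p_l^\pm\le1$ and $r_\sigma\le\nu+\frac12$. Both sets have nonempty interior: take $y_v=2/3$, $p_l^\pm=1/2$, $z=0$ and each $r_\sigma$ slightly above $|y|$.

Player 1 minimizes and player 2 maximizes

$$L=-3|y|+\sum_\sigma r_\sigma+z^Ts(y)+\sum_{l=1}^3\big[(1-z_l)p_l^++(1+z_l)p_l^-\big].$$

Call the games on $\mathbb C$ and $\mathbb C^c$ respectively $\mathcal G$ and $\mathcal G^c$. Their mapping is affine and monotone, with components

$$F_{y_v}=-3+z^Ts(v)\le-1,\qquad F_{p_l^\pm}=1\mp z_l,\qquad F_{r_\sigma}=-1,\qquad F_z=-s(y)+p^+-p^-.\tag{3}$$

Thus player 1 always wants to raise $y$, and player 2 always wants to raise $r$. By (2), the two bounds on $r_\sigma$ coincide exactly when $y$ is supported on $\sigma$ and $p=0$. The players therefore block each other precisely over $X$. The variable $p$ releases the block if $z$ moves too far from the origin.

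For $y\in X$, let $x(y)$ be the profile with this $y$ and with $p=0$, $z=0$ and $r_\sigma=1+\sum_{v\notin\sigma}y_v$. It lies in both constraint sets.

**Lemma 5** *Consider either constraint set, and let $\Gamma$ be near $F$.*

1. *If $y\in X$ and $\Gamma_z(x(y))=0$, then $x(y)$ is a GNE of $\Gamma$.*
2. *Every GNE of $\Gamma$ is of one of two kinds. A* blocked *GNE has $\operatorname{supp}y$ a simplex of $X$, $p=0$ and $\Gamma_z=0$, and it is not a VE. A* free *GNE occurs only on $\mathbb C^c$, has $y_v=1$ for all $v$, and is a VE.*

**Proof :** By (3), the components $\Gamma_{y_v}$ and $\Gamma_{r_\sigma}$ are negative everywhere.

(1) Each $r_\sigma$ is at its upper bound and $\Gamma_z=0$, so the condition for player 2 holds.

Let $(y+d,q)$ be a feasible deviation of player 1, so that $q\ge0$. The left inequality in (2), for $\sigma=\operatorname{supp}y$, gives $\sum_vd_v\le0$. The constraint $|y+d|\ge1$ gives the reverse inequality, so $\sum_vd_v=0$. The right inequality in (2), for $\sigma=\{u\}$, now gives $d_u\le\kappa|q|$ for every vertex $u$. Therefore

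$$\|d\|_1=2\sum_u\max(d_u,0)\le2\nu\kappa|q|=|q|.$$

At $z=0$, all the $F_{y_v}$ equal $-3$ and all the $F_{p_l^\pm}$ equal $1$. Hence

$$\Gamma_y^Td+\Gamma_p^Tq\ \ge\ |q|-\tfrac12\big(\|d\|_1+|q|\big)\ \ge\ 0 .$$

(2) At a GNE, each $r_\sigma$ equals the smallest of its upper bounds.

Suppose that $r_\sigma=|y|$ for some $\sigma$. On $\mathbb C^c$ we have $|y|\le\nu$, so on either set the bound attained is the one in (2). It follows that $\operatorname{supp}y\subseteq\sigma$ and $p=0$. Player 1 can raise each $p_l^\pm$, so $\Gamma_{p_l^\pm}\ge0$, and (3) gives $\|z\|_\infty\le3/2$. Player 2 can then move $z$ in any direction, so $\Gamma_z=0$.

Since $v_0$ is isolated, $V$ is not a simplex, and $y_v=0$ for some $v$. Raise $y_v$, together with every $r_\tau$ that equals $|y|$, by the same small amount. This joint move is feasible and has negative inner product with $\Gamma$. So the GNE is not a VE.

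Suppose instead that $r_\sigma>|y|$ for all $\sigma$. Only a bound $y_v\le1$ can then stop player 1 from raising $y_v$. So the constraint set is $\mathbb C^c$ and $y_v=1$ for all $v$. The right side of (2) is at least $\nu+1$, whence $r_\sigma=\nu+\frac12$ and all the inequalities in (2) are strict. Near this point $\mathbb C^c$ agrees with a product, so the GNE is a VE. ■

### 3.3 Undecidability

We can now state the main result.

**Theorem 6** *The game $\mathcal G$ has a GNE, and no $\Gamma$ near $F$ has a VE on $\mathbb C$. Moreover:*

*(a) If the instance is not extendable, every $\Gamma$ near $F$ has a GNE on $\mathbb C$. On $\mathbb C^c$, every $\Gamma$ near $F$ has a GNE at distance at least $1$ from each of its VEs.*

*(b) If the instance is extendable, there is a map $P$ of $y$, with bounded derivatives of all orders on $\mathbb C$, such that adding $\delta z^TP(y)$ to the payoff of player 2 leaves $\mathcal G$ without a GNE for all small $\delta>0$. There is also a polynomial $Q$ such that, for all small $\delta>0$, the zero-sum game $L+\delta Q$ on $\mathbb C^c$ has a strongly monotone mapping and exactly one GNE, which is a VE.*

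**Proof :** Since $F_z(x(v_0))=0$, Lemma 5(1) gives a GNE of $\mathcal G$. By Lemma 5(2), all GNEs on $\mathbb C$ are blocked, so none is a VE.

(a) Put $e(y)=-\Gamma_z(x(y))$ for $y\in X$. Then $\|e-s\|\le1/2$. On $A$ we have $\|s\|\ge1/\sqrt3>1/2$, so there $e$ is never a negative multiple of $s$. By Lemma 4(2), $e$ vanishes at some $y\in X$. By Lemma 5(1), $x(y)$ is a GNE. It has a coordinate $y_v=0$, whereas every VE on $\mathbb C^c$ has $y_v=1$.

(b) Take $G$ from Lemma 4(1). Let

$$Y=\{y\ge0\mid\ |y|\ge1,\ \operatorname{supp}y\text{ is a simplex of }X\},$$

and write $\bar y=y/|y|\in X$ for $y\in Y$. Since $s$ is linear, $G(\bar y)^Ts(y)\ge0$ on $Y$. Also $\|G\|^2\ge1/3$. By the Weierstrass theorem, there is a polynomial map $\tilde G$ with

$$G(\bar y)^T\tilde G(y)\ge\tfrac14\qquad\text{for all }y\in Y\cap[0,1]^V.$$

For $\mathcal G$, take $P(y)=\tilde G(y/|y|)$. It is bounded on $\mathbb C$ together with all its derivatives. For small $\delta$ the new mapping $\Gamma$ is near $F$, so any GNE is blocked. But at a point with $y\in Y$ and $p=0$,

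$$-G(\bar y)^T\Gamma_z=G(\bar y)^T\big(s(y)+\delta\tilde G(\bar y)\big)\ge\delta/4>0 .$$

So there is no GNE.

For $\mathcal G^c$, take

$$Q=z^T\tilde G(y)+c\,\|(y,p)\|^2-\tfrac1{20}\|(r,z)\|^2 .$$

Choose $c$ so large that the Hessian of $Q$ in $(y,p)$ is positive definite on $\mathbb C^c$. Its Hessian in $(r,z)$ is negative definite. The mapping $\Gamma$ of $L+\delta Q$ is therefore strongly monotone on $\mathbb C^c$, and has exactly one VE. For small $\delta$ it is near $F$. At a point with $y\in Y$ and $p=0$, the bound $|G^Tz|\le2$ gives

$$-G(\bar y)^T\Gamma_z=G(\bar y)^T\Big(s(y)+\delta\tilde G(y)-\tfrac{\delta}{10}z\Big)\ge\delta\Big(\tfrac14-\tfrac15\Big)>0 .$$

There is thus no blocked GNE. By Lemma 5(2), every GNE is the VE. ■

Part (a) allows the widest class of perturbations in Definition 1.2, and part (b) uses the narrowest. This is why the choice of topology does not matter.

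**Corollary 7** *Fix any of the notions of convergence in Definition 1.2. Given a two-player zero-sum game with biaffine cost and polyhedral shared constraint, each of the following is undecidable:*

1. *whether existence of a GNE is robust;*
2. *whether the game is a limit of games in $\mathcal S$;*
3. *when the constraint set is a polytope, whether the game is a limit of games all of whose GNEs are VEs.*

*The third problem remains undecidable if the approximating games must be zero-sum, polynomial and strongly monotone.*

**Proof :** The games $\mathcal G$ and $\mathcal G^c$ are computable from the instance. By Theorem 6, existence of a GNE is robust for $\mathcal G$ exactly when the instance is not extendable. Games close to $\mathcal G$ have no VE, so they belong to $\mathcal S$ exactly when they have no GNE. Finally, $\mathcal G^c$ has the third property, in either form, exactly when the instance is extendable. Apply Theorem 1. ■

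The next corollary concerns sufficient conditions, the complexity of the perturbation, and strongly monotone games.

**Corollary 8**

1. *The zero-sum games of Corollary 7 with robust existence of a GNE are not recursively enumerable. Hence every sound and effectively verifiable sufficient condition for robust existence misses some of them.*
2. *For extendable instances, consider the least degree of a polynomial change of costs in $\mathcal G^c$ that keeps the mapping near $F$ and makes every GNE a VE. This degree has no upper bound computable from the instance.*
3. *Given a quadratic zero-sum game with strongly monotone mapping $F_0$ on a polytope, it is undecidable whether every game with mapping uniformly within $1/4$ of $F_0$ has a GNE that is not a VE.*

**Proof :** (1) By Lemma 4(2) and approximation of an extension, an instance is extendable if and only if some rational polynomial map $e$ satisfies $e\ne0$ on $X$ and $e^Ts>0$ on $A$. Each candidate can be checked by Tarski's theorem, so the extendable instances are recursively enumerable. By Theorem 1, the others are not. Now use Theorem 6.

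(2) For a given degree, the existence of such a change of costs is a first-order statement. A computable bound would therefore decide extendability.

(3) Add $\varepsilon\big(\|(y,p)\|^2-\|(r,z)\|^2\big)$ to $L$, with $\varepsilon>0$ rational and so small that $\|F_0-F\|\le1/8$ on $\mathbb C^c$. Every mapping within $1/4$ of $F_0$ is near $F$. In the extendable case, the mapping of $L+\delta Q$ is within $1/4$ of $F_0$ for small $\delta$. Theorem 6 gives the claim. ■

**Review of the zero-sum case:** For these games, robust existence of a VE is a matter of linear programming, while robust existence of a GNE has no effective characterization. The gap between the two outcomes in Theorem 6 is wide. The non-variational equilibria either withstand every perturbation of size $1/2$, or are removed by perturbations that are arbitrarily small in every $C^k$ norm.

## 4 Games with a Single Shared Constraint

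The games of Section 3 use many variables, and their constraints are degenerate at the blocked equilibria. We now show that neither feature is needed if the costs may be nonlinear.

There are eleven players. For $j=0,\dots,9$, player $j$ chooses a scalar $y_j$, and we write $y=(y_1,\dots,y_9)$. Player 10 chooses a scalar $w$ and a vector $z\in\mathbb R^3$. The only constraint is

$$y_0+y_1+\dots+y_9+w\le0 .\tag{4}$$

Thus $K$ is nonempty-valued and continuous on all of $\mathbb R^{14}$. For a polynomial $h$, let $\mathcal G_h$ be the game with costs

$$\varphi_0=-y_0\,h(y,w,z),\qquad \varphi_j=-2j\,y_j\ \ (1\le j\le9),\qquad\varphi_{10}=-w+\psi(z),$$

where

$$\psi(z)=\sum_{\epsilon\in\{\pm1\}^3}\max(\epsilon^Tz-1,0)^3 .$$

These costs are $C^2$ and convex in each player's own strategy. The gradient $\nabla\psi(z)$ is a nonnegative combination of those $\epsilon$ for which $\epsilon^Tz>1$. Consequently,

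$$z^T\nabla\psi(z)\ge\|\nabla\psi(z)\|_\infty\ \text{ for all }z,\qquad z^T\nabla\psi(z)\ge6\ \text{ if }\|z\|_1=2.\tag{5}$$

**Theorem 9** *From an instance one can compute a rational polynomial $h$ such that $\mathcal G_h$ has a nonempty compact set of GNEs, no $\Gamma$ near its mapping $F$ has a VE, and the following hold.*

*(a) If the instance is not extendable, every $\Gamma$ near $F$ has a GNE.*

*(b) If it is extendable, there is a smooth compactly supported map $P$ such that adding $\delta z^TP(y)$ to $\varphi_{10}$ leaves no GNE, for every $\delta>0$.*

*Hence, for each notion in Definition 1.2, it is undecidable whether existence of a GNE is robust for $\mathcal G_h$, and whether $\mathcal G_h$ is a limit of games in $\mathcal S$.*

**Proof :** *Step 1: construction of $h$.* Take $X$, $A$ and $s$ from Lemma 4. Since $X$ has dimension four, placing its vertices at rational points of the moment curve embeds it in $\mathbb R^9$. We regard $s$ as a piecewise linear map on this copy.

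Compute a bounded open semialgebraic neighbourhood $W$ of $X$ and a semialgebraic retraction $\rho:W\to X$. To do so, triangulate an enclosing simplex so that a subdivision of $X$ is a full subcomplex. Let $W$ be its open star, and let $\rho$ normalize the barycentric coordinates belonging to $X$. Put

$$\Sigma=\{(y,0,2s(y))\mid y\in X\},\qquad U=\{(y,w,z)\mid y\in W,\ |w|<1,\ \|z-2s(\rho(y))\|_1<1\}.$$

The compact set $\Sigma$ lies in the bounded open set $U$. We require that

$$h\ge1\text{ on }\Sigma,\qquad\{h\ge0\}\text{ is a compact subset of }U.\tag{6}$$

Such a rational polynomial exists. Take a continuous function that equals $2$ on $\Sigma$ and $-2$ outside a compact subset of $U$. Choose a rational $R$ with $U\subseteq\{\|\cdot\|<R\}$, and approximate the function within $1/2$ on the ball of radius $2R$. Then subtract a sufficiently high even power of $\|\cdot\|/R$. Condition (6) is first-order, so a suitable $h$ can be found by enumeration.

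*Step 2: equilibria.* Let $\Gamma$ be near $F$. Moving a unit from $y_1$ to $y_2$ is always feasible, and has inner product at most $-2+\sqrt2/2<0$ with $\Gamma$. So there is no VE.

The components $\Gamma_{y_1},\dots,\Gamma_{y_9}$ and $\Gamma_w$ are negative. Hence a profile is a GNE of $\Gamma$ if and only if

$$\text{(4) is tight},\qquad\Gamma_{y_0}\le0,\qquad\Gamma_z=0.\tag{7}$$

For $\Gamma=F$ we have $F_{y_0}=-h$, so the GNE set is compact by (6). It contains the tight profile with $y=v_0$, $w=0$ and $z=0$.

*Step 3: proof of (a).* For $y\in X$, let $x(y)$ be the tight profile with $w=0$ and $z=2s(y)$. By (6), $\Gamma_{y_0}(x(y))\le-1/2$. Put $e(y)=\Gamma_z(x(y))$. For $y\in A$ we have $\|z\|\le\|z\|_1=2$, and (5) gives $z^Te(y)\ge6-1>0$. So $e(y)$ is not a negative multiple of $s(y)$. By Lemma 4(2), $e$ vanishes at some $y$, and $x(y)$ satisfies (7).

*Step 4: proof of (b).* Take $G$ from Lemma 4(1). For $(y,w,z)\in U$, write $G=G(\rho(y))$ and $s=s(\rho(y))$. Then

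$$G^Tz=2G^Ts+G^T(z-2s)>-\|G\|_\infty .$$

The set $\{h\ge0\}$ is compact. So a smooth compactly supported approximation $P$ of $G\circ\rho$ satisfies

$$P(y)^Tz>-\|P(y)\|_\infty\qquad\text{on }\{h\ge0\}.\tag{8}$$

Add $\delta z^TP(y)$ to $\varphi_{10}$. The cost remains convex in $(w,z)$, and only the $z$-component of the mapping changes. A GNE must satisfy $h\ge0$ and $\nabla\psi(z)=-\delta P(y)$. By (5), this gives $P(y)^Tz\le-\|P(y)\|_\infty$, contradicting (8).

The undecidability statements follow as in Corollary 7. ■

**Remark :** The degree equality of Kulkarni and Shanbhag [10] applies to $\mathcal G_h$ on every bounded open set that has no GNE on its boundary. Since there is no VE, both degrees are zero on every such set. This is so in case (a) as well as in case (b). □

## 5 Conclusions

The VE is a refinement of the GNE for all convex games only on bounded sets and on products. Outside these cases, the existence of a GNE can be robust although no VE exists, and no algorithm recognizes when this happens. This is already true for zero-sum games with biaffine costs and linear constraints, and for games with piecewise polynomial costs and a single linear constraint. On polytopes, it is likewise undecidable whether small perturbations can leave the VE as the only equilibrium. Neither the Brouwer degree nor any other computable invariant can therefore characterize robust existence of the GNE.

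Our perturbations keep the strategy spaces fixed and are measured on marginal costs. We have not treated perturbations that are small only in the values of the costs, or the addition of duplicate strategies as in [8]. We also do not know whether the problems of Corollary 7 are decidable for games with a convex potential.

## A Appendix

### A.1 Proof of Proposition 2

**Proof :** Suppose the set of VEs is nonempty and bounded. The natural map $x\mapsto x-\Pi_{\mathbb C}(x-F(x))$ then has nonzero degree on any bounded open set containing the VEs [5, Theorem 2.3.17]. Extend a perturbation $\Gamma-F$ to $\mathbb R^m$ by composing it with $\Pi_{\mathbb C}$. The natural map changes by at most $\sup_{\mathbb C}\|\Gamma-F\|$. For small perturbations the degree is thus unchanged, and a VE exists.

If there is no VE, existence is not robust. If the set of VEs is unbounded, then, being closed and convex, it contains a ray $\{x^*+td\mid t\ge0\}$ with $d\neq0$. For $x\in\mathbb C$, monotonicity gives

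$$F(x)^T(x-x^*-td)\ge F(x^*+td)^T(x-x^*-td)\ge0 .$$

Letting $t\to\infty$ shows that $F(x)^Td\le0$. Since $d\in\mathbb C_\infty$, the mapping $F-\delta d$ has no VE for any $\delta>0$. It arises by adding linear terms to the costs.

Finally, for a zero-sum game with biaffine cost, the linear part of $F$ is skew-symmetric, so $x^TF(x)$ is linear in $x$. If $\mathbb C=\{x\mid Dx\ge b\}$, the set of VEs is the projection of the polyhedron

$$\{(x,\lambda)\mid Dx\ge b,\ \lambda\ge0,\ F(x)=D^T\lambda,\ x^TF(x)=b^T\lambda\}.$$

Linear programming decides whether this projection is nonempty and bounded. ■

### A.2 Proof of Lemma 4

**Proof :** By the homotopy extension property, extendability depends only on the homotopy class of the given map. It is also unchanged by composing with a homotopy equivalence of the target.

Fix a simplicial homotopy equivalence from an iterated barycentric subdivision of the given sphere to $\partial B$. Subdivide the instance equally often and compose with this equivalence. After one further barycentric subdivision, we have an equivalent problem $(X_1,A_1,g)$ with the following properties:

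- $A_1$ is a full subcomplex, so a simplex $\sigma$ that meets $A_1$ does so in a single face $\sigma\cap A_1$;
- $g:A_1\to\partial B$ is affine on each simplex and maps it into a proper face of $B$.

Let $X$ be the barycentric subdivision of $X_1$, with an isolated vertex $v_0$ added. Let $A$ be the subdivision of $A_1$. Put $s(v)=g(v)$ for the vertices of $A$ and $s(v)=0$ for the other vertices, and extend linearly. Then $s(X)\subseteq B$, and $s=g$ on $A$.

(1) Let $\hat g:X\to\partial B$ be a continuous extension of $g$, with an arbitrary value at $v_0$. Write $b_\sigma$ for the barycentre of a simplex $\sigma$ of $X_1$. Define $\pi(b_\sigma)=b_{\sigma\cap A_1}$ if $\sigma$ meets $A_1$, and let $\pi$ fix all other vertices of $X$.

A simplex of $X$ other than $v_0$ corresponds to a chain $\sigma_0\subset\dots\subset\sigma_j$ in $X_1$, and $\pi$ sends all its vertices into $\sigma_j$. So $\pi$ extends, affinely on each simplex, to a continuous map of $X$ into itself. Put $G=\hat g\circ\pi$.

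Suppose $s(y)\ne0$, and let $\sigma_0\subset\dots\subset\sigma_j$ be the chain of the smallest simplex of $X$ containing $y$. Some member of the chain lies in $A_1$, and hence so does $\sigma_0$. All members therefore meet $A_1$, and $\pi(y)$ lies in $\tau=\sigma_j\cap A_1$. Thus $G(y)\in g(\tau)$. Also, $s(y)$ is a nonnegative combination of points of $g(\tau)$. The set $g(\tau)$ lies in a proper face of $B$, and so in one closed orthant. It follows that $G(y)^Ts(y)\ge0$.

(2) On $A$, the homotopy $(1-t)e+ts$ does not vanish. Hence $g=s|_A$ is homotopic, as a map into $\partial B$, to the restriction of $e/\|e\|_1$. The latter map is defined on all of $X$, so $g$ extends. ■

## References

[1] M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, and U. Wagner, *Extendability of continuous maps is undecidable*, Discrete & Computational Geometry, 51 (2014), pp. 24–66.

[2] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

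[3] D. Dorsch, H. Th. Jongen, and V. Shikhman, *On structure and computation of generalized Nash equilibria*, SIAM Journal on Optimization, 23 (2013), pp. 452–474.

[4] F. Facchinei, A. Fischer, and V. Piccialli, *On generalized Nash games and variational inequalities*, Operations Research Letters, 35 (2007), pp. 159–164.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems I*, Springer, 2003.

[6] P. Franek and M. Krčál, *Robust satisfiability of systems of equations*, Journal of the ACM, 62 (2015), Article 26.

[7] S. Govindan, R. Laraki, and L. Pahl, *O'Neill's theorem for games*, arXiv:2312.03392.

[8] S. Govindan and R. Wilson, *Essential equilibria*, Proceedings of the National Academy of Sciences, 102 (2005), pp. 15706–15711.

[9] E. Hauk and S. Hurkens, *On forward induction and evolutionary and strategic stability*, Journal of Economic Theory, 106 (2002), pp. 66–90.

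[10] A. A. Kulkarni and U. V. Shanbhag, *On the variational equilibrium as a refinement of the generalized Nash equilibrium*, Automatica, 48 (2012), pp. 45–55.

[11] K. Lotidis, P. Mertikopoulos, N. Bambos, and J. Blanchet, *Robust equilibria in continuous games: From strategic to dynamic robustness*, arXiv:2512.08138.

[12] B. O'Neill, *Essential sets and fixed points*, American Journal of Mathematics, 75 (1953), pp. 497–509.

[13] L. Pahl, *Index and robustness of mixed equilibria: An algebraic approach*, arXiv:2603.04298.

[14] L. Pahl and C. Pimienta, *Robust equilibria in generic extensive form games*, arXiv:2412.18449.

[15] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] J. B. Rosen, *Existence and uniqueness of equilibrium points for concave n-person games*, Econometrica, 33 (1965), pp. 520–534.

[17] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, University of California Press, 1951.
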